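\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\diam}{diam}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Private Measures, Negative Weights, and the Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

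\begin{abstract}
A private measure is released once and then used to evaluate Lipschitz statistics that were not announced in advance. If it has to preserve all of them simultaneously, its best accuracy on $[0,1]^d$, $d\ge2$, is known to be of order $\alpha^{-1/d}$. Here $\alpha\ge2$ is the privacy parameter, equal to $\e n$ for $n$ records under pure $\e$-differential privacy with $\e\le1$. We determine how far this can be improved when only $k$ unannounced statistics are evaluated, where $k$ is known and the statistics are chosen independently of the noise. Let $\ell=1+\lfloor\log_2k\rfloor\le\alpha$. A measure with negative weights achieves accuracy of order $(\ell/\alpha^2)^{1/d}$ for $d\ge3$ and $\sqrt{\ell}\log(2\alpha/\ell)/\alpha$ for $d=2$, and no private release of any form does better. For a single statistic, the exponent thus doubles. Probability measures gain almost nothing. On every compact metric space, their optimal accuracy for one statistic equals, up to absolute constants, the largest average spacing of $\alpha$ points. Passing to $k$ statistics costs them at most a factor of order $\log^2(2\ell)$, and this factor is attained on a Cantor set.
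\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Whoever publishes private data rarely knows which questions will be asked of them. Boedihardjo, Strohmer and Vershynin \cite{BSV} addressed this difficulty with a \emph{private measure}. Their algorithm turns a probability measure $\mu$ on a compact metric space $(T,\rho)$ into a random probability measure $\nu$ that is close to $\mu$ in the Wasserstein distance. Writing $\mu(f)=\int f\,d\mu$, they bound
\begin{equation}\label{eq: all}
\E W_1(\nu,\mu)=\E\sup_f|\nu(f)-\mu(f)|,
\end{equation}
where $f$ ranges over all $1$-Lipschitz functions. The level of privacy is described by a parameter $\alpha$, which equals $\e n$ for $\e$-differential privacy of $n$ records. In a space of Minkowski dimension $d\ge1$, they show that the best worst-case value of \eqref{eq: all} is $\alpha^{-1/d+o(1)}$.

The supremum in \eqref{eq: all} protects even against a statistic that is tailored to the noise. An analyst who comes with her own list $f_1,\dots,f_k$ needs less, namely a bound on
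\begin{equation}\label{eq: each}
\E\max_{i\le k}|\nu(f_i)-\mu(f_i)|.
\end{equation}
Her list is still unknown to the algorithm, and it may reflect any knowledge of $\mu$. How much smaller can \eqref{eq: each} be than \eqref{eq: all}?

The answer depends on a step of \cite{BSV} that is harmless for \eqref{eq: all}. Their algorithm first produces a \emph{signed} measure, and then projects it onto the probability measures at the price of a factor $2$. For \eqref{eq: each}, positivity can cost half of the exponent.

\subsection{A private signed measure}

Throughout the paper, $\alpha\ge2$ and
$$
\ell=1+\lfloor\log_2k\rfloor .
$$
Let $\gamma_k^+(T,\alpha)$ be the best worst-case value of \eqref{eq: each} for private probability measures. Let $\gamma_k(T,\alpha)$ be the same quantity when the algorithm may release any object, and the analyst may compute her answers from it in any way (Definition~\ref{def: accuracy}). In both cases the algorithm knows the number $k$.

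Our first main result, Theorem~\ref{thm: cube}, determines $\gamma_k$ on the cube with the $\ell^\infty$ metric. For $\ell\le\alpha$, up to absolute constants,
\begin{equation}\label{eq: main}
\gamma_k([0,1]^d,\alpha)\asymp
\begin{cases}
\dfrac{\sqrt\ell}{\alpha}\,\log\dfrac{2\alpha}{\ell}, & d=2,\\[3mm]
\Big(\dfrac{\ell}{\alpha^2}\Big)^{1/d}, & d\ge3.
\end{cases}
\end{equation}
The upper bounds are attained by signed measures. For one statistic and $d\ge3$ the accuracy is $\alpha^{-2/d}$, as if the dimension had been halved. The Wasserstein rate $\alpha^{-1/d}$ is the other endpoint $\ell\asymp\alpha$, where the statistics are exponentially many. The square is critical: it carries a logarithm that disappears at the Wasserstein endpoint.

On an arbitrary compact metric space we find $\gamma_k$ up to a factor $\log^2\alpha$ in terms of packing numbers (Theorems~\ref{thm: signed} and~\ref{thm: packing}). This gives the exact exponent in every space of Minkowski dimension $d\ge1$ (Theorem~\ref{thm: asymptotic}).

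\subsection{The price of positivity}

It is observed in \cite{BSV} that the rate $\alpha^{-1/d}$ is the typical spacing of $\alpha$ points in the cube. Our second main result turns this observation into a formula that holds in all compact metric spaces. Define the \emph{average spacing}
\begin{equation}\label{eq: spacing}
s(T,\alpha)=\sup\Big\{\frac1\alpha\sum_{x\in A}\rho(x,A\setminus\{x\}):\ A\subset T,\ 2\le|A|\le\alpha\Big\}.
\end{equation}
Theorems~\ref{thm: synthetic} and~\ref{thm: positive lower} show that, with absolute constants,
\begin{equation}\label{eq: main positive}
c\,s(T,\alpha)\le\gamma_k^+(T,\alpha)\le C\log^2(2\ell)\,s(T,\alpha).
\end{equation}
In particular $\gamma_1^+\asymp s$. The upper bound is attained by synthetic data of any prescribed size $m\ge\alpha$. The factor $\log^2(2\ell)$, which grows like $(\log\log k)^2$, is necessary on a Cantor set for all $\ell\le\alpha$ (Proposition~\ref{prop: Cantor}). On the cube, $s\asymp\alpha^{-1/d}$. So for $d\ge2$, synthetic data pay for a single unannounced statistic as much as for all of them.

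\subsection{Hidden signs and stable partitions}

The lower bound in \eqref{eq: main} for $d\ge3$ uses a statistic made of many small bumps with random signs. The bumps at the data points share one hidden sign, and a private release says too little about the location of the data to reveal it. On the square we use a random function with bumps on all scales, which is kept Lipschitz by stopping its gradient.

For the upper bound in \eqref{eq: main positive} we construct, for any list of $n$ points in an interval, a dyadic partition with one part next to each point. Inserting a point into the list splits exactly one part. We transfer the resulting algorithm to $T$ by a variant of the folding technique of \cite{BSV}, in which the average spacing takes over the role of the traveling salesman tour.

\subsection{Comparison to existing work}

He, Vershynin and Zhu \cite{HVZ} removed the logarithmic factors from the bound of \cite{BSV} on the cube for $d\ge2$. Later work adapts to the input \cite{FMST,He,ZAYA} or treats smoother queries \cite{DHZ}. These results measure accuracy uniformly over a class, as in \eqref{eq: all}, and their lower bounds do not apply to \eqref{eq: each}. The problem of describing optimal accuracy through the geometry of the space is posed in \cite{BSV2}. Formula \eqref{eq: main positive} solves its analogue for private measures and a single statistic.

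The closest earlier work concerns finite domains. Gupta, Roth and Ullman \cite{GRU} note that a noisy histogram on $N$ points, with its negative entries kept, answers $k$ queries with error about $\sqrt{N\log k}/\alpha$. On a grid in the cube this gives $(\ell/\alpha^2)^{1/(d+2)}$, which falls short of \eqref{eq: main} by a power. Our Theorem~\ref{thm: signed} is a direct combination of their observation with the hierarchical noise of \cite{HVZ}; the matching lower bounds and the critical case require more. Abowd et al.\ \cite{Abowd} distinguish per-query from simultaneous error, and show that nonnegativity has a price for a known family of disjoint counts and their sum.

Several tools are borrowed. Noise in a wavelet basis appears in \cite{XWG,BSV}, partitions driven by noisy counts in \cite{ZXX}, and the task of privately sampling one point in \cite{RSSS}. The separation property of our tree of nets is the one behind Christ's cubes \cite{Christ}. The lower bounds use Assouad's method and Ingster's second moment method \cite{Tsybakov,IS}. Lemma~\ref{lem: tree} is a version of the tree decoding argument of \cite{GKKMW,HL}, which is used in \cite{HL} to obtain sharp bounds for continual counting; see also \cite{BDL}.

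\subsection{The architecture of the paper}

Section~\ref{s: background} fixes notation, and Section~\ref{s: signed} constructs private signed measures. Synthetic data are constructed on the line in Section~\ref{s: line} and in a general metric space in Section~\ref{s: folding}. Section~\ref{s: lower} contains the lower bounds. Section~\ref{s: examples} treats the cube, a Cantor set, and spaces of a given Minkowski dimension.

\section{Background and Notation}\label{s: background}

Below, $(T,\rho)$ is a compact metric space of diameter $D>0$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. For a signed measure $w$ we write $\|w\|_1=2\|w\|_\TV$ for the total mass of $|w|$.

\subsection{Privacy and accuracy}

Following \cite{BSV}, we call a randomized algorithm $\cA$ \emph{$\alpha$-metrically private} if
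$$
\PP\{\cA(\mu)\in S\}\le\exp(\alpha\|\mu-\mu'\|_\TV)\,\PP\{\cA(\mu')\in S\}
$$
for all probability measures $\mu,\mu'$ on $T$ and all measurable sets $S$. We use three standard facts \cite{DR}. If independent $\Lap(1)$ variables are added to the coordinates of vectors $v$ and $v'$, the resulting densities are within a factor $e^{\|v-v'\|_1}$. Such factors multiply when algorithms are run in succession, even adaptively. Postprocessing does not increase them.

\begin{definition}[Accuracy for $k$ statistics]\label{def: accuracy}
A \emph{decoder} computes numbers $u_1,\dots,u_k$ from the output $\cA(\mu)$ and a list of functions $f_1,\dots,f_k$. The accuracy of an algorithm with a decoder is
$$
\sup_\mu\ \sup_{f_1,\dots,f_k}\ \E\max_{i\le k}|u_i-\mu(f_i)|,
$$
where the $f_i$ are $1$-Lipschitz. Its infimum over all $\alpha$-metrically private algorithms and all decoders is $\gamma_k(T,\alpha)$. Its infimum over those that output a probability measure $\nu$ on $T$, with $u_i=\nu(f_i)$, is $\gamma_k^+(T,\alpha)$.
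\end{definition}

Whenever one of our algorithms outputs a signed measure $\nu$, the decoder is $u_i=\nu(f_i)$.

\begin{remark}[Differential privacy]\label{rem: DP}
All our bounds on $\gamma_k$ and $\gamma_k^+$ also hold for $\e$-differentially private algorithms on $T^n$, with $\mu$ the empirical measure of the data, provided that $\e\le1$ and $\alpha=\e n\ge2$. The upper bounds transfer by \cite[Lemma~4.1]{BSV}. The lower bounds are proved for both settings at once.
\end{remark}

\subsection{Two maximal inequalities}

If $X_i$ are independent mean zero random vectors in $\R^k$, then symmetrization and Hoeffding's inequality give Nemirovski's inequality
\begin{equation}\label{eq: Nem}
\E\Big\|\sum_iX_i\Big\|_\infty\le C\sqrt\ell\,\Big(\sum_i\E\|X_i\|_\infty^2\Big)^{1/2}.
\end{equation}
If $\Lambda$ has independent $\Lap(1)$ coordinates and $v_1,\dots,v_k$ are fixed vectors, then Bernstein's inequality and a union bound give
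\begin{equation}\label{eq: Bern}
\E\max_{i\le k}|\langle\Lambda,v_i\rangle|\le C\sqrt\ell\,\max_i\|v_i\|_2+C\ell\,\max_i\|v_i\|_\infty .
\end{equation}
See \cite{BLM} for both.

\subsection{The tree of nets}\label{s: nets}

A set is \emph{$t$-separated} if its distinct points are at distance greater than $t$. Let $N(t)$ be the largest size of a $t$-separated subset of $T$.

Put $r_j=4^{-j}D$ and fix nested maximal $r_j$-separated sets $\cN_0\subset\cN_1\subset\cdots$. Then $\cN_0$ is a single point, and $\cN_j$ is an $r_j$-net. We regard the points of $\cN_j$ as the vertices on level $j$ of a tree, so a point of $T$ may occur on several levels. The parent $\hat v$ of a vertex $v$ on level $j\ge1$ is a nearest point of $\cN_{j-1}$. All descendants of a vertex on level $j$ lie within distance $r_j+r_{j+1}+\cdots=\frac43r_j$ of it.

\section{A private signed measure}\label{s: signed}

\subsection{General metric spaces}

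Define
\begin{equation}\label{eq: Phi}
M(t)=\min\Big(N(t),\sqrt{\ell N(t)}\Big),
\qquad
\Phi=\Phi(T,\alpha,\ell)=\sup_{0<t<D}\ t\min\Big(1,\frac{M(t)}{\alpha}\Big).
\end{equation}

\begin{theorem}[Signed measure on a metric space]\label{thm: signed}
For every integer $J\ge0$ there is an algorithm that outputs a signed measure on $T$ and satisfies the following.
\begin{enumerate}[(i)]
\item (Privacy): it is $\alpha$-metrically private.
\item (Accuracy): its accuracy for $k$ statistics is at most
\begin{equation}\label{eq: chaining}
r_J+\frac C\alpha\Big(\sum_{j=1}^J\sqrt{r_jM(r_j)}\Big)^2 .
\end{equation}
\end{enumerate}
In particular, $\gamma_k(T,\alpha)\le C\,\Phi\log^2\alpha$.
\end{theorem}

\begin{proof}
Move the mass of $\mu$ to nearest points of $\cN_J$. This changes each statistic by at most $r_J$. Let $\mu_v$ be the mass that arrives at the descendants of a vertex $v$. Choose positive numbers $\e_1,\dots,\e_J$ with sum at most $1$, and output
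$$
\nu=\delta_{\mathrm{root}}+\sum_{j=1}^J\sum_{v\in\cN_j}\Big(\mu_v+\frac{2\Lambda_v}{\alpha\e_j}\Big)(\delta_v-\delta_{\hat v}),
$$
where the $\Lambda_v$ are independent $\Lap(1)$ variables. On each level, the vector $(\mu_v)$ changes by at most $2\|\mu-\mu'\|_\TV$ in the $\ell^1$ norm when $\mu$ is replaced by $\mu'$. This proves privacy.

Without noise, the sum telescopes to the moved measure. We have $|f(v)-f(\hat v)|\le4r_j$ on level $j$. By the better of the triangle inequality and \eqref{eq: Nem}, the noise on this level contributes at most $Cr_jM(r_j)/(\alpha\e_j)$. Taking $\e_j$ proportional to $\sqrt{r_jM(r_j)}$ gives \eqref{eq: chaining}.

Finally, let $J$ be the largest index with $r_J\ge2\Phi$, or $J=0$ if there is none. Then $r_J\le8\Phi$. For $1\le j\le J$ we have $r_j>\Phi$, so \eqref{eq: Phi} forces $r_jM(r_j)\le\alpha\Phi$. Since $\Phi\ge D/\alpha$, we also have $4^J\le\alpha$. The last claim follows.
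\end{proof}

\subsection{The square}

On the square, many levels contribute equally to \eqref{eq: chaining}. However, a Lipschitz function cannot oscillate fully on all of them, since its gradient is square integrable. A smooth basis exploits this.

\begin{proposition}[Signed measure on the square]\label{prop: square}
Let $T=[0,1]^2$ and $\ell\le\alpha$. There is an $\alpha$-metrically private algorithm that outputs a signed measure on $T$ and whose accuracy for $k$ statistics is at most $C\sqrt\ell\log(2\alpha/\ell)/\alpha$.
\end{proposition}

\begin{proof}
Fix a compactly supported orthonormal wavelet basis of $L^2(\R^2)$ of class $C^2$. Level $j\ge0$ consists of the wavelets of scale $2^{-j}$, and level $0$ also contains the scaling functions. Let $\Psi_j$ be the set of functions on level $j$ whose supports meet $T$. Then
$$
|\Psi_j|\le C4^j,\qquad \sum_{\psi\in\Psi_j}|\psi|\le C2^j,
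$$
and all these supports lie in a fixed ball $B\supset T$.

Let $\pi:\R^2\to T$ be the Euclidean projection, and let $\chi$ be a fixed smooth cutoff equal to $1$ on $B$. For a $1$-Lipschitz function $f$ on $T$ with $f(0)=0$, put $F=\chi\cdot(f\circ\pi)$ and $c_\psi=2^j\langle F,\psi\rangle$ for $\psi\in\Psi_j$. Then
\begin{equation}\label{eq: wavelets}
|c_\psi|\le C2^{-j},\qquad \sum_j\sum_{\psi\in\Psi_j}c_\psi^2\le C\big(\|F\|_{L^2}^2+\|\nabla F\|_{L^2}^2\big)\le C .
\end{equation}
The first bound holds because $F$ is bounded and Lipschitz and the wavelets have mean zero. The second is the wavelet characterization of the Sobolev space $H^1$, see \cite[Section~9.2]{Daubechies}. By the first bound, the expansion of $F$ up to level $J$ approximates $f$ on $T$ uniformly within $C2^{-J}$.

Set $j_0=\lceil\log_4\ell\rceil$, $L=\lceil\log_2(2\alpha/\ell)\rceil$ and $J=j_0+L-1$, so that $2^{-J}\le\sqrt\ell/\alpha$. Let $\e_j=2^{(j-j_0)/2}/5$ for $j<j_0$ and $\e_j=1/(2L)$ for $j_0\le j\le J$. These numbers sum to at most $1$. Hence, for a suitable $C$ and independent $\Lap(1)$ variables $\Lambda_\psi$, the signed density
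$$
\sum_{j=0}^J\sum_{\psi\in\Psi_j}\Big(\mu(\psi)+\frac{C2^j\Lambda_\psi}{\alpha\e_j}\Big)\psi
$$
is $\alpha$-metrically private. Push it forward by $\pi$, and add a multiple of $\delta_0$ to make the total mass $1$. This is the output $\nu$.

Constants are integrated exactly, so we may assume $f(0)=0$. Then $\nu(f)-\mu(f)$ is, up to an error $C2^{-J}$, equal to
$$
\frac C\alpha\sum_{j=0}^J\frac1{\e_j}\sum_{\psi\in\Psi_j}\Lambda_\psi c_\psi .
$$
By the triangle inequality, the levels $j<j_0$ contribute at most $C\alpha^{-1}\sum_{j<j_0}2^j/\e_j\le C\sqrt\ell/\alpha$ to the expected maximum. By \eqref{eq: Bern} and \eqref{eq: wavelets}, the other levels contribute at most $CL(\sqrt\ell+\ell2^{-j_0})/\alpha\le CL\sqrt\ell/\alpha$.
\end{proof}

\section{Private synthetic data on the line}\label{s: line}

In this section, all intervals are half-open dyadic subintervals of $[0,1)$. The parent of $I$ is denoted by $\hat I$, and $[0,1)$ is its own parent. To prepare for folding, we work with a wider class than the Lipschitz functions.

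\begin{definition}[Gauge]
A \emph{gauge} is a nonnegative function $\Delta$ of intervals, increasing under inclusion, such that $\Delta(I)\le|I|^{2/3}$ for all $I$ and
\begin{equation}\label{eq: gauge}
\sum_{I\in\mathcal I}\Delta(\hat I)\le1\quad\text{for every family $\mathcal I$ of disjoint intervals}.
\end{equation}
A Borel function $g$ is \emph{admissible} if $|g(x)-g(y)|\le\Delta(I)$ whenever $x,y\in I$. For a signed measure $w$ of total mass zero, $\|w\|_\Delta$ is the supremum of $|w(g)|$ over admissible $g$.
\end{definition}

Every gauge satisfies
\begin{equation}\label{eq: squares}
\sum_{|I|=2^{-j}}\Delta(\hat I)^2\le2\cdot2^{-2j/3}.
\end{equation}

\begin{theorem}[Synthetic data on the line]\label{thm: line}
For every gauge and every integer $m\ge\alpha$, there is an algorithm that maps a probability measure $\mu$ on $[0,1)$ to points $Y_1,\dots,Y_m\in[0,1)$ and satisfies the following.
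\begin{enumerate}[(i)]
\item (Privacy): it is $\alpha$-metrically private.
\item (Accuracy): for every $\mu$ and all admissible $g_1,\dots,g_k$,
$$
\E\max_{i\le k}\Big|\frac1m\sum_{p=1}^mg_i(Y_p)-\mu(g_i)\Big|\le\frac{C\log^2(2\ell)}{\alpha}.
$$
\end{enumerate}
\end{theorem}

\subsection{Heuristics}

By \eqref{eq: squares}, centered errors on fine scales cancel so well that they may grow polynomially with the depth. Biases do not cancel. Condition \eqref{eq: gauge} lets us misplace a mass of order $1/\alpha$ in each cell of one partition, but not on every scale. We therefore use additive noise only on intervals that are heavy enough to absorb it. Below them, each cell is represented by a single random point of very small bias.

\subsection{A stable partition}

For a nonempty ordered list $X$ of points in an interval $I$, repetitions allowed, define a partition $\Pi(I,X)$ of $I$ by recursion on the length of $X$.
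\begin{enumerate}[(a)]
\item If $X$ has one point, then $\Pi(I,X)=\{I\}$, and $I$ is assigned to that point.
\item If both halves $I',I''$ contain points of $X$, then $\Pi(I,X)=\Pi(I',X\cap I')\cup\Pi(I'',X\cap I'')$.
\item If $X$ has at least two points and all lie in one half $I'$, then $\Pi(I,X)=\Pi(I',X^-)\cup\{I''\}$. Here $X^-$ is $X$ without its last point, and the other half $I''$ is assigned to that point.
\end{enumerate}
This matches the entries of $X$ bijectively with the parts, and the point matched with a part $K$ lies in $\hat K$.

\begin{lemma}[Stability]\label{lem: stable}
If $X'$ is obtained from $X$ by inserting one point at any position, then $\Pi(I,X')$ is obtained from $\Pi(I,X)$ by halving one part.
\end{lemma}

\begin{proof}
We use induction on the length of $X$. Every list of two points produces $\{I',I''\}$, which settles length one. If $X$ falls under (b), apply the induction hypothesis to the half that contains the new point.

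Suppose that $X$ falls under (c). If the new point lies in $I''$, then $\Pi(I,X')=\Pi(I',X)\cup\{I''\}$. Otherwise $\Pi(I,X')=\Pi(I',(X')^-)\cup\{I''\}$. Both $X$ and $(X')^-$ are obtained from $X^-$ by one insertion, so the induction hypothesis applies.
\end{proof}

Let $V(I)$ be the supremum of $\sum_K\Delta(\hat K)$ over families of disjoint intervals $K\subset I$. By \eqref{eq: gauge}, the sum of $V(I)$ over any partition is at most $1$.

\begin{lemma}[One point in a cell]\label{lem: point}
To every finite nonnegative measure $w$ on $I$ one can assign a probability density $p_w$ on $I$ so that $p_w\le e^{\|w-w'\|_1}p_{w'}$ for all $w,w'$, and
$$
\Big|w(I)\int g\,p_w-w(g)\Big|\le2V(I)\quad\text{for all admissible }g.
$$
\end{lemma}

\begin{proof}
For a list $X$ of $n\ge1$ points, let $p_X=\frac1n\sum_{K\in\Pi(I,X)}\mathbf 1_K/|K|$. For the empty list, let $p_X$ be uniform on $I$. Halving a part doubles the sum on that part and leaves it unchanged elsewhere. So by Lemma~\ref{lem: stable}, one insertion multiplies $p_X$ pointwise by a factor in $[1/2,2]$.

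Let $X$ be a Poisson process with intensity $w$, listed in random order, and set $p_w=\E p_X$. Suppose that $w'\ge w$ and $t=\|w'-w\|_1$. The list for $w'$ can be obtained from $X$ by a $\mathrm{Poisson}(t)$ number $n'$ of insertions, with $n'$ independent of $X$. Since $\E2^{n'}=e^t$ and $\E2^{-n'}=e^{-t/2}$, we get $e^{-t/2}\le p_{w'}/p_w\le e^t$. For general $w,w'$, compare both with $w\wedge w'$.

If $X$ has $n\ge1$ points, the matching shows that $\int g\,p_X$ is within $V(I)/n$ of the average of $g$ over $X$. Given $n$, that average has expectation $w(g)/w(I)$. If $n=0$, then $\int g\,p_X$ is within $\Delta(I)\le V(I)$ of every average of $g$ over $I$. Finally,
$$
w(I)\,\E\frac1{\max(n,1)}\le w(I)\,\E\frac2{n+1}\le2. \qedhere
$$
\end{proof}

\subsection{Formal construction}

Put $a=\alpha/10$, $w=a\mu$ and $h=\lceil2\log_2(2\ell)\rceil$. An interval of length $2^{-h-i}$ is said to have \emph{rank} $i$, so ranks start at $-h$. For $i\ge1$ let
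$$
\lambda_i=(i+1)^2,\qquad b_i=8(i+1)^3 .
$$
Attach independent $\Lap(1)$ variables $\xi_I,\zeta_I$ to all intervals.

\smallskip
{\em Step 1: cells.} All intervals of rank at most $0$ are \emph{heavy}. An interval $I$ of rank $1\le i\le\lceil\alpha\rceil$ is heavy if $\hat I$ is heavy and $w(I)+\lambda_i\xi_I\ge b_i$. No other interval is heavy. A \emph{heavy cell} is a heavy interval with no heavy half. A \emph{light cell} is an interval that is not heavy but has a heavy sibling. The cells partition $[0,1)$. Let $\cT$ consist of the light cells and the heavy intervals other than $[0,1)$.

\smallskip
{\em Step 2: masses.} For $I\in\cT$ of rank $i$, compute
$$
\tilde w(I)=\begin{cases}
w(I)+h\zeta_I & \text{if } i\le0,\\
w(I)+\lambda_i\zeta_I & \text{if $i\ge1$ and $I$ is heavy},\\
(w(I)+\zeta_I)_+ & \text{if $I$ is a light cell}.
\end{cases}
$$

{\em Step 3: locations.} In each cell $I$, independently draw a point $y_I$ from the density that Lemma~\ref{lem: point} assigns to $w|_I$. If $I$ is heavy but is not a cell, let $y_I$ be the point of the leftmost heavy cell in $I$.

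\smallskip
{\em Step 4: projection.} Form the signed measure
$$
\sigma=a\,\delta_{y_{[0,1)}}+\sum_{I\in\cT}\tilde w(I)\big(\delta_{y_I}-\delta_{y_{\hat I}}\big).
$$
Among the nonnegative measures of mass $a$ on the points $y_I$, let $\nu$ minimize $\|\nu-\sigma\|_\Delta$. This is a linear program in the weights.

\smallskip
{\em Step 5: sampling.} For $p=1,\dots,m$, independently let $Y_p$ be the quantile of $\nu/a$ at a uniformly random level in $(\frac{p-1}m,\frac pm)$.

\subsection{Privacy}

Replace $\mu$ by $\mu'$, and let $t=\|w-w'\|_1$. Intervals of one rank are disjoint and $\sum_{i\ge1}1/\lambda_i<1$, so Step~1 costs a factor $e^t$. Given the cells, each of the three cases of Step~2 costs $e^t$. Indeed, the first involves $h$ ranks, the second is like Step~1, and the light cells are disjoint. Step~3 costs $e^t$ by Lemma~\ref{lem: point}, again because the cells are disjoint. The rest is postprocessing. Since $5t=\alpha\|\mu-\mu'\|_\TV$, part (i) of Theorem~\ref{thm: line} follows.

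\subsection{Accuracy}

Let $e_I=\tilde w(I)-w(I)$. Telescoping gives
\begin{equation}\label{eq: decomposition}
\sigma=\sum_{\text{cells }I}w(I)\,\delta_{y_I}+\sum_{I\in\cT}e_I\big(\delta_{y_I}-\delta_{y_{\hat I}}\big)
=\sigma_0+\sigma_{\rm top}+\sigma_{\rm heavy}+\sigma_{\rm light},
\end{equation}
where $\sigma_0$ is the first sum, and the second sum is split according to the cases of Step~2. Since $y_I,y_{\hat I}\in\hat I$, condition \eqref{eq: gauge} yields
\begin{equation}\label{eq: top}
\E\|\sigma_{\rm top}\|_\Delta\le h^2,\qquad \E\|\sigma_{\rm light}\|_\Delta\le1 .
\end{equation}

\subsubsection{The projection}
Consider $\sigma'=\sigma-\sigma_{\rm top}$. It gives mass $w(R)\ge0$ to each interval $R$ of rank $0$. It gives weight $\tilde w(I)\ge0$ to a light cell, and weight $w(I)$ to a heavy cell of rank $0$.

Let $I$ be a heavy cell of rank $i\ge1$. Then $w(I)\ge b_i-\lambda_i|\xi_I|$. An error $e_K$ in $\sigma'$ can affect $y_I$ only if $K$ has positive rank and $\hat K\supsetneq I$. There are $2i$ such intervals, and $|e_K|\le\lambda_i|\zeta_K|$ for each. So the negative part of $\sigma'(I)$ is at most
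$$
\lambda_i\Big(|\xi_I|+\sum_K|\zeta_K|-8(i+1)\Big)_+ .
$$
This expression is defined whether or not $I$ is a cell. Using $x_+\le e^{x/2}$ and $\E e^{|\xi_I|/2}=2$, we bound its expectation by $\lambda_i2^{2i+1}e^{-4(i+1)}$. Hence the expected negative mass of $\sigma'$ in $R$ is at most
$$
\sum_{i\ge1}2^i(i+1)^2\,2^{2i+1}e^{-4(i+1)}\le1 .
$$
Cancel the negative weights in $R$ against positive weights in $R$, at cost $\Delta(R)$ per unit of mass. The result is a competitor in Step~4. Therefore
\begin{equation}\label{eq: projection}
\E\|\nu-\sigma\|_\Delta\le h^2+\sum_R\Delta(R)\le h^2+1 .
\end{equation}

\subsubsection{The locations and the remaining noise}
Condition on the variables $\xi$. By Lemma~\ref{lem: point}, the conditional mean of $\sigma_0(g)$ is within $2\sum_{\rm cells}V(I)\le2$ of $w(g)$, for every admissible $g$. The deviation from this mean is a sum of independent centered terms, one for each cell, bounded by $w(I)\Delta(I)$.

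A cell $I$ of rank $i\ge0$ with halves $I',I''$ satisfies
$$
w(I)\le2b_{i+1}+\lambda_{i+1}\big(|\xi_I|+|\xi_{I'}|+|\xi_{I''}|\big).
$$
Indeed, either $I$ failed the test of Step~1, or both halves failed it, or $i=\lceil\alpha\rceil$ and $w(I)\le a\le b_{i+1}$. The right side has second moment at most $C(i+1)^6$. Apply \eqref{eq: Nem} conditionally, and then Jensen's inequality and \eqref{eq: squares}. The expected maximal deviation over $g_1,\dots,g_k$ is at most
\begin{equation}\label{eq: fluctuation}
C\sqrt\ell\,\Big(\sum_{i\ge0}(i+1)^6\,2^{-2(h+i)/3}\Big)^{1/2}\le C,
\end{equation}
by the choice of $h$.

Given the cells and the locations, $\sigma_{\rm heavy}(g)$ is a sum of independent centered terms bounded by $\lambda_i|\zeta_I|\Delta(\hat I)$. So \eqref{eq: fluctuation} bounds its expected maximum too. Together with \eqref{eq: decomposition}--\eqref{eq: projection}, this gives
\begin{equation}\label{eq: nu}
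\E\max_{i\le k}|\nu(g_i)/a-\mu(g_i)|\le Ch^2/\alpha .
\end{equation}

\subsubsection{The sample}
Condition on $\nu$. The variables $g(Y_p)$ are independent, and their average has mean $\nu(g)/a$. If $Y_p$ is not deterministic, let $I_p$ be the smallest interval that contains its support. This support meets both halves of $I_p$. Since $Y_1\le\dots\le Y_m$ always, the intervals $I_p$ are distinct.

We have $|g(Y_p)-\E g(Y_p)|\le\Delta(I_p)$. The terms with $I_p$ of negative rank sum to at most $h$ by \eqref{eq: gauge}. The others contribute at most $C$ to the expected maximum, as in \eqref{eq: fluctuation}. So sampling adds at most $(h+C)/m$ to \eqref{eq: nu}. This proves Theorem~\ref{thm: line}. \qed

\section{Private synthetic data in a metric space}\label{s: folding}

\subsection{Folding}

The folding map of \cite[Proposition~6.5]{BSV} is Lipschitz, and it pays for the length of a tour. Theorem~\ref{thm: line} asks only for control on dyadic intervals, which can be had at the price of the average spacing.

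\begin{proposition}[Dyadic folding]\label{prop: folding}
Let $s=s(T,\alpha)$. There exist a gauge $\Delta$ and a step function $F:[0,1)\to T$ whose range is an $8s$-net of $T$, such that
$$
\diam F(I)\le72\,\alpha s\,\Delta(I)\quad\text{for every dyadic interval }I.
$$
\end{proposition}

\begin{proof}
Cut the tree of Section~\ref{s: nets} at the last level $J$ with $r_J\ge2s$, or at $J=0$ if there is none. Then $r_J\le8s$. Also $|\cN_J|\le\alpha$, since otherwise $\lfloor\alpha\rfloor$ points of $\cN_J$ would violate \eqref{eq: spacing}. Give weight $r_j$ to each vertex on level $j$. An \emph{antichain} is a set of vertices none of which descends from another.

\smallskip
{\em Step 1: antichains have small weight.} Let $z,z'$ be distinct members of an antichain, on levels $i\le j$. We claim that $\rho(z,z')\ge r_i/6$. This is clear if $i=j$. Otherwise let $v$ be the ancestor of $z'$ on level $i+1$, possibly $z'$ itself. Then $\hat v\ne z$ and $\rho(v,\hat v)\le\rho(v,z)$, so $\rho(v,z)\ge r_i/2$. Since $\rho(v,z')\le\frac43r_{i+1}=r_i/3$, the claim follows.

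The nets are nested, so every vertex has a descendant on level $J$. Hence an antichain has at most $\alpha$ members. By \eqref{eq: spacing} and the claim, its weight is at most $6\alpha s$. This also holds for a single vertex, because $2D\le\alpha s$.

\smallskip
{\em Step 2: coding.} Let $P(v)$ be the largest weight of an antichain in the subtree of $v$, and let $P=P(\mathrm{root})$. Thus $D\le P\le6\alpha s$, and $\sum_{\hat z=v}P(z)\le P(v)$. By Kraft's inequality \cite{CT}, the children $z$ of $v$ admit a binary prefix code with lengths $\lceil\log_2(P(v)/P(z))\rceil$. By shortening codewords we can make the code complete.

Starting from $[0,1)$ at the root, these codes assign a dyadic interval $I_v$ to each vertex. The intervals of the children partition $I_v$, and $|I_z|/|I_v|\ge P(z)/(2P(v))$. For $v$ on level $j$ we obtain
\begin{equation}\label{eq: code}
|I_v|\ge2^{-j}r_j/P\ge(r_j/P)^{3/2},
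\end{equation}
since $2^{-j}=(r_j/D)^{1/2}$. For $v$ on level $J$, let $F=v$ on $I_v$. Set $\Delta(I)=\diam F(I)/(12P)$.

\smallskip
{\em Step 3: $\Delta$ is a gauge.} Suppose that $F$ is not constant on $I$. Let $v$ be the deepest vertex with $I\subset I_v$, and let $j<J$ be its level. Then $I$ is a union of at least two intervals $I_z$ with $\hat z=v$, so each half of $I$ contains one of them. Moreover,
$$
\diam F(I)\le\tfrac83r_j\le12r_{j+1}.
$$
By \eqref{eq: code} for $z$, we get $\Delta(I)\le r_{j+1}/P\le|I|^{2/3}$.

Now take disjoint intervals $K\ne[0,1)$ with $\Delta(\hat K)>0$. We have just seen that each $K$ contains an interval $I_z$ such that the weight of $z$ is at least $P\Delta(\hat K)$. These vertices form an antichain, which proves \eqref{eq: gauge}. For the family $\{[0,1)\}$, use $\Delta([0,1))\le1$.
\end{proof}

\subsection{Synthetic data}

\begin{theorem}[Synthetic data in a metric space]\label{thm: synthetic}
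For every integer $m\ge\alpha$, there is an algorithm that outputs the empirical measure of $m$ points of $T$ and satisfies the following.
\begin{enumerate}[(i)]
\item (Privacy): it is $\alpha$-metrically private.
\item (Accuracy): its accuracy for $k$ statistics is at most $C\log^2(2\ell)\,s(T,\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $F$ and $\Delta$ from Proposition~\ref{prop: folding}. Choose a measurable map $G:T\to[0,1)$ with $\rho(F(G(x)),x)\le8s$ for all $x$. Push $\mu$ forward by $G$, run the algorithm of Theorem~\ref{thm: line}, and apply $F$ to the resulting points. Pushing forward does not increase the TV distance, so privacy is preserved. If $f$ is $1$-Lipschitz, then $f\circ F/(72\alpha s)$ is admissible. So the accuracy is at most $8s+72\alpha s\cdot C\log^2(2\ell)/\alpha$.
\end{proof}

\section{Lower bounds}\label{s: lower}

\subsection{Configurations and tents}

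Fix a base point $x_0\in T$. A \emph{configuration} $\theta$ is a finite sum of unit point masses on $T\setminus\{x_0\}$; its size is $\theta(T)$. An algorithm $\cB$ on configurations is \emph{unit-private} if adding, removing or moving one unit changes the probability of any event by a factor of at most $e$. For $\theta$ of size at most $\alpha$, let
$$
\mu_\theta=q\theta+(1-q\theta(T))\,\delta_{x_0}.
$$
For metric privacy we take $q=1/\alpha$. In the setting of Remark~\ref{rem: DP} we take $q=\lfloor1/\e\rfloor/n$, and present $\mu_\theta$ as $n$ records in random order. In both cases $\frac1{2\alpha}\le q\le\frac1\alpha$, and $\theta\mapsto\cA(\mu_\theta)$ is unit-private. We use nothing else about $\cA$.

Suppose that points $x_i$ and numbers $t_i>0$ satisfy $\rho(x_i,x_j)\ge\max(t_i,t_j)$ for $i\ne j$. The \emph{tents}
$$
\varphi_i(x)=\big(t_i/2-\rho(x,x_i)\big)_+
$$
are positive on disjoint sets, and every sum $\sum_i\pm\varphi_i$ is $1$-Lipschitz. Indeed, if $\varphi_i(x)>0$ and $\varphi_j(y)>0$ with $i\ne j$, then $\varphi_i(x)+\varphi_j(y)\le\rho(x,y)$.

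\subsection{Probability measures}

\begin{theorem}[Probability measures: a lower bound]\label{thm: positive lower}
For every $k\ge1$, we have $\gamma_k^+(T,\alpha)\ge s(T,\alpha)/(16e)$.
\end{theorem}

\begin{proof}
Let $A=\{x_0,\dots,x_N\}$ be as in \eqref{eq: spacing}, and put $t_i=\rho(x_i,A\setminus\{x_i\})$. Label the points so that $t_0$ is the smallest. Let $\theta$ place $\theta_i\in\{0,1\}$ units at $x_i$ for $i\ge1$.

Consider an algorithm of accuracy $\gamma$, and let $a_i(\theta)=\E\nu(\varphi_i)$ on input $\mu_\theta$. Using the statistic $\sum_{i\ge1}\pm\varphi_i$ with suitable deterministic signs, we get
$$
\sum_{i\ge1}|a_i(\theta)-q\theta_it_i/2|\le\gamma .
$$
Let $\theta^0,\theta^1$ differ only in the $i$th coordinate, where they equal $0$ and $1$. Since $\nu(\varphi_i)\ge0$, privacy gives $a_i(\theta^1)\le e\,a_i(\theta^0)$. Hence
$$
a_i(\theta^0)+|a_i(\theta^1)-qt_i/2|\ge qt_i/(2e).
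$$
Averaging over $\theta$ yields $\gamma\ge\frac q{4e}\sum_{i\ge1}t_i\ge\frac1{16e\alpha}\sum_{i\ge0}t_i$.
\end{proof}

\subsection{A master lower bound}

From now on, outputs and decoders are arbitrary. We first reduce $k$ statistics to one.

\begin{definition}[Test]
Let $U\subset T\setminus\{x_0\}$. A \emph{test} in $U$ of size $n$ is a random pair $(\theta,f)$ taking finitely many values, where $\theta$ is a configuration in $U$ of size at most $n$, and $f$ is a $1$-Lipschitz function on $T$ that vanishes outside $U$. The test has \emph{value} at least $v$ if
$$
\E\big|u(\cB(\theta),f)-\theta(f)\big|\ge v
$$
for every estimator $u$ and every unit-private algorithm $\cB$ on such configurations.
\end{definition}

If $U$ contains the open ball of radius $t/2$ about $x$, we have the \emph{two-point test}: $f$ is the tent at $x$, and $\theta$ is $0$ or $\delta_x$ with equal probabilities. Its value is at least $t/(4e)$, because the two output distributions are within a factor $e$ and $|u|+|u-t/2|\ge t/2$.

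\begin{proposition}[A master lower bound]\label{prop: master}
Let $m\le\ell$. Suppose that disjoint sets $U_1,\dots,U_m\subset T\setminus\{x_0\}$ each carry a test of size $n\le\alpha/m$ and value at least $v$. Then $\gamma_k(T,\alpha)\ge mv/(8\alpha)$.
\end{proposition}

\begin{proof}
Consider an algorithm of accuracy $\gamma$. Draw the tests $(\theta_b,f_b)$ independently, and run the algorithm on $\mu_\theta$ with $\theta=\sum_b\theta_b$. Ask for the statistics $\frac12\sum_b\omega_bf_b$, where $\omega\in\{\pm1\}^m$ and $\omega_1=1$. They are $1$-Lipschitz, and there are $2^{m-1}\le k$ of them.

The true answers are $\frac q2\langle\omega,u^*\rangle$, where $u^*_b=\theta_b(f_b)$. Choose $u\in\R^m$ so that the numbers $\frac q2\langle\omega,u\rangle$ fit the decoded answers best in the maximum norm. Since $\max_\omega|\langle\omega,u-u^*\rangle|=\|u-u^*\|_1$, we get
$$
\frac q2\sum_b\E|u_b-\theta_b(f_b)|\le2\gamma .
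$$
Conditionally on the other tests, the output is unit-private in $\theta_b$, and $u_b$ is a function of the output and $f_b$. So each term of the sum is at least $v$.
\end{proof}

\subsection{A hidden sign}

\begin{lemma}[A test on a separated set]\label{lem: hidden}
Let $n\ge1$, and suppose that $U$ contains the open balls of radius $t/2$ about $n^2$ points that are $t$-separated. Then $U$ carries a test of size $n$ and value at least $ctn$.
\end{lemma}

\begin{proof}
For bounded $n$ use the two-point test, so assume that $n$ is large. Call the points $x_1,\dots,x_{n^2}$, and let $\varphi_i$ be their tents of height $t/2$. Let $S$ contain each index independently with probability $p=1/(20n)$. Let $\theta$ place a unit at $x_i$ for the first $\min(n,|S|)$ indices $i\in S$.

Draw an independent uniform sign $\tau$. Put $\xi_i=\tau$ for $i\in S$, and let the other $\xi_i$ be independent uniform signs. Set $f=\sum_i\xi_i\varphi_i$. By Chebyshev's inequality, with probability at least $0.9$ we have $n/40\le|S|\le n$, and then
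\begin{equation}\label{eq: signal}
\tau\,\theta(f)\ge tn/80 .
\end{equation}

We show that $\tau$ cannot be guessed from $\xi$ and the output $Y=\cB(\theta)$. Conditioning on $S\supset B$ has the effect of replacing $S$ by $S\cup B$, which adds or moves at most $|B|$ units. Therefore $\PP\{Y\in E,\,S\supset B\}\le(ep)^{|B|}\,\PP\{Y\in E\}$ for every event $E$. In other words,
$$
\PP\{S\supset B\mid Y\}\le(ep)^{|B|}\quad\text{almost surely}.
$$
Given $Y$ and $\tau$, the density of $\xi$ with respect to the uniform distribution is
$$
\E\Big[\prod_{i\in S}(1+\tau\xi_i)\,\Big|\,Y\Big]=\sum_B\PP\{S\supset B\mid Y\}\prod_{i\in B}\tau\xi_i ,
$$
where the expectation is over $S$ only. By Parseval's identity, its squared $L^2$ distance from $1$ is at most
$$
(1+e^2p^2)^{n^2}-1\le e^{e^2/400}-1<1/50.
$$
So the conditional laws of $\xi$ for $\tau=1$ and $\tau=-1$ are within $0.15$ in the TV distance. As $Y$ is independent of $\tau$, the sign of any estimator $u(Y,f)$ differs from $\tau$ with probability at least $0.4$. By \eqref{eq: signal}, its error is at least $tn/80$ with probability at least $0.3$.
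\end{proof}

\begin{theorem}[Arbitrary releases: a lower bound]\label{thm: packing}
With $\Phi$ as in \eqref{eq: Phi}, we have $\gamma_k(T,\alpha)\ge c\,\Phi$.
\end{theorem}

\begin{proof}
Fix $t<D$ and a $t$-separated set $\{x_0,\dots,x_N\}$ with $N=N(t)-1\ge N(t)/2$. Put
$$
m=\min(\ell,N,\lfloor\alpha\rfloor),\qquad n=\big\lfloor\min\big(\sqrt{N/m},\,\alpha/m\big)\big\rfloor\ge1 .
$$
Choose $m$ disjoint groups of $n^2$ points among $x_1,\dots,x_N$. Let $U_b$ be the union of the open balls of radius $t/2$ about the points of the $b$th group. Lemma~\ref{lem: hidden} and Proposition~\ref{prop: master} give $\gamma_k\ge ctmn/\alpha$. It remains to note that
$$
mn\ge\tfrac12\min\big(\sqrt{mN},\alpha\big)\ge c\min(M(t),\alpha). \qedhere
$$
\end{proof}

\subsection{Many scales at once}

Consider a complete $16$-ary tree of depth $L$ whose leaves are distinct points of $T\setminus\{x_0\}$. For an internal vertex $Q$ at depth $j$ write $|Q|=16^{-j}$, so that $\sum_Q|Q|=L$. Suppose that each internal vertex has a function $\psi_Q$ that equals $1$ on the leaves below one child $Q^+$, and equals $0$ on the leaves below another child $Q^-$.

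Let $\theta$ place at each leaf an independent number of units, uniform in $\{0,\dots,16^L-1\}$. Its size is at most $16^{2L}$. Given the output of a unit-private algorithm on $\theta$, let $\theta'$ be a conditionally independent copy of $\theta$, and put $Z=\theta'-\theta$.

\begin{lemma}[Uncertainty on a tree]\label{lem: tree}
If $L$ exceeds an absolute constant, then
$$
\E\sum_Q|Q|\,|Z(\psi_Q)|\ge cL^2 .
$$
\end{lemma}

\begin{proof}
For every leaf $x$, every integer $t\ge1$ and every set $E$,
\begin{equation}\label{eq: shift}
\PP\{Z+t\delta_x\in E\}\le e^t\,\PP\{Z\in E\}+t\,16^{-L}.
\end{equation}
To see this, write $Z+t\delta_x=\theta'-(\theta-t\delta_x)$ and discard the event $\theta(\{x\})<t$. The map $\theta\mapsto\theta'$ is unit-private, so its input can be replaced by $\theta-t\delta_x$ at the cost of a factor $e^t$. Since $\theta$ is uniformly distributed, a change of variable gives \eqref{eq: shift}.

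Denote the expectation in the lemma by $LB$, and set $t=\lfloor128B\rfloor+1$. Given a signed measure $z$, mark one child of each $Q$: the child $Q^-$ if $z(\psi_Q)>t/2$, and $Q^+$ otherwise. Let $E_x$ be the set of those $z$ for which the path to $x$ has at most $L/32$ marked vertices.

Let $x$ be a uniformly random leaf, independent of $Z$. For fixed $z$, the number of marks on its path is binomial with mean $L/16$. Chernoff's inequality gives $\PP\{Z\in E_x\}\le e^{-L/128}$.

For $z=Z+t\delta_x$, on the other hand, the path to $x$ can enter the marked child of $Q$ only if $|Z(\psi_Q)|\ge t/2$. The expected number of such $Q$ on the path is at most $2LB/t\le L/64$. By Markov's inequality, $\PP\{Z+t\delta_x\in E_x\}\ge1/2$.

Averaging \eqref{eq: shift} over $x$, we find that $\frac12\le e^{t-L/128}+t\,16^{-L}$. For large $L$ this forces $t>L/256$, and so $B\ge cL$.
\end{proof}

\begin{lemma}[A test on a square]\label{lem: square test}
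Let $T=[0,1]^2$ and $x_0=0$. For every $n\ge1$, an open axis-parallel square $U\subset T$ of side $r$ carries a test of size $n$ and value at least $cr\log(2n)$.
\end{lemma}

\begin{proof}
By scaling we may take $U=(0,1)^2$. For bounded $n$ use the two-point test. Otherwise let $L$ be the largest integer with $16^{2L}\le n$. Our tree consists of the $4$-adic squares $Q$, and its leaves are the centers of the squares of side $4^{-L}$. Fix a smooth function $\psi$, compactly supported in $(0,\frac34)^2$ and equal to $1$ on $[\frac14,\frac12]^2$. Let $\psi_Q$ be its copy rescaled to $Q$. Take $\theta$ as above.

\smallskip
{\em Step 1: a random Lipschitz function.} Let $\xi_Q$ be independent uniform signs, independent of $\theta$, and let $\kappa=\max|\nabla\psi|$. Define $f_0=0$ and
$$
f_{j+1}=f_j+\frac{4^{-j}}{\sqrt L}\sum_{|Q|=16^{-j}}\xi_Qa_Q\psi_Q,\qquad 0\le j<L,
$$
where $a_Q=1$ if $|\nabla f_j|\le2\kappa$ at the center of $Q$, and $a_Q=0$ otherwise.

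The second derivatives of $f_j$ are bounded by $C4^j$, so $\nabla f_j$ varies by at most $C$ on a square of side $4^{-j}$. Thus $|\nabla f_{j+1}|\le3\kappa+C$ on the squares with $a_Q=1$, while $f_{j+1}=f_j$ on the others. By induction, $f=f_L/C_0$ is $1$-Lipschitz for an absolute constant $C_0$. It vanishes outside $U$.

At each fixed point, $\nabla f_j$ is a martingale with increments of length at most $\kappa/\sqrt L$. Hence $\E|\nabla f_j|^2\le\kappa^2$ there, and $\PP\{a_Q=1\}\ge3/4$.

\smallskip
{\em Step 2: the value.} Fix a signed measure $z$ on the leaves. Then
$$
z(f_L)=\sum_Q\xi_Qa_Qc_Q,\qquad c_Q=\sqrt{|Q|/L}\;z(\psi_Q).
$$
Ordered by depth, these terms are martingale differences. The second moment of the sum is at least $\frac34\sum c_Q^2$. By Azuma's inequality, its fourth moment is at most $C(\sum c_Q^2)^2$. H\"older's inequality and then the Cauchy--Schwarz inequality give
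$$
\E|z(f)|\ge c\Big(\sum_Qc_Q^2\Big)^{1/2}\ge\frac cL\sum_Q|Q|\,|z(\psi_Q)| .
$$
Since $f$ is independent of $Z$, Lemma~\ref{lem: tree} yields $\E|Z(f)|\ge cL$. Finally, $\theta$ and $\theta'$ have the same joint distribution with $f$ and the output. So every estimator $u$ satisfies $2\E|u-\theta(f)|\ge\E|Z(f)|\ge cL$.
\end{proof}

\section{Examples and asymptotics}\label{s: examples}

\subsection{The unit cube}

\begin{theorem}[The cube]\label{thm: cube}
Let $T=[0,1]^d$ with the $\ell^\infty$ metric, let $\alpha\ge2$, and assume that $\ell\le\alpha$. Then
$$
\gamma_k(T,\alpha)\asymp\frac{\sqrt\ell}\alpha\log\frac{2\alpha}\ell\quad\text{if }d=2,
\qquad
\gamma_k(T,\alpha)\asymp\Big(\frac\ell{\alpha^2}\Big)^{1/d}\quad\text{if }d\ge3,
$$
and these rates are attained by signed measures. For every $d\ge1$, we have $\gamma_1^+(T,\alpha)\asymp\alpha^{-1/d}$. The constants do not depend on $d$.
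\end{theorem}

\begin{proof}
For $d=2$, the upper bound is Proposition~\ref{prop: square}. For the lower bound, divide $T$ into $m=\lfloor\sqrt\ell\rfloor^2\ge\ell/4$ equal squares. Apply Lemma~\ref{lem: square test} to their interiors with $n=\lfloor\alpha/\ell\rfloor$, and then Proposition~\ref{prop: master}. This gives $\gamma_k\ge c\sqrt m\log(2n)/\alpha$, as required.

Let $d\ge3$ and $t=(\ell/\alpha^2)^{1/d}$. A grid shows that $N(t)\ge t^{-d}=\alpha^2/\ell$. Thus $M(t)\ge\alpha$, and Theorem~\ref{thm: packing} gives $\gamma_k\ge ct$. Conversely, $N(4^{-j})\le4^{jd}$. So the sum in \eqref{eq: chaining} is dominated by a geometric sum with ratio at least $\sqrt2$, and
$$
\gamma_k\le C4^{-J}\big(1+\sqrt\ell\,4^{Jd/2}/\alpha\big).
$$
Taking the largest $J$ with $4^{-J}\ge t$ gives $\gamma_k\le Ct$.

By Theorems~\ref{thm: synthetic} and~\ref{thm: positive lower}, it remains to check that $s(T,\alpha)\asymp\alpha^{-1/d}$. For the lower bound, take $\lfloor\alpha\rfloor$ points of a grid. For the upper bound, let $t_i$ be the spacings in \eqref{eq: spacing}. The open balls of radii $t_i/2$ are disjoint, so $\sum(t_i/2)^d\le1$. H\"older's inequality gives $\sum t_i\le2\alpha^{1-1/d}$.
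\end{proof}

\begin{remark}[The interval]
For $d=1$, Theorems~\ref{thm: synthetic} and~\ref{thm: packing} place both $\gamma_k$ and $\gamma_k^+$ between $c/\alpha$ and $C\log^2(2\ell)/\alpha$. We do not determine the exact dependence on $k$ in this case.
\end{remark}

\subsection{A Cantor set}

The squared logarithms in Theorems~\ref{thm: signed} and~\ref{thm: synthetic} cannot be reduced in general. Let $K=\{1,\dots,16\}^{\mathbb N}$, where two sequences are at distance $16^{-j}$ if their longest common prefix has length $j$.

\begin{proposition}[The logarithms are needed]\label{prop: Cantor}
If $\ell\le\alpha$, then $s(K,\alpha)\asymp\Phi(K,\alpha,\ell)\asymp1/\alpha$, while
$$
\gamma_k(K,\alpha)\asymp\gamma_k^+(K,\alpha)\asymp\frac{\log^2(2\ell)}\alpha .
$$
\end{proposition}

\begin{proof}
An open ball of radius $r\le1$ has uniform measure at least $r/16$. So the spacings of any finite set sum to at most $32$. Hence $s$ and $\Phi$ lie between $1/\alpha$ and $32/\alpha$, and Theorem~\ref{thm: synthetic} gives the upper bounds.

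For bounded $\ell$, the lower bound follows from Theorem~\ref{thm: packing}. Otherwise let $L$ be the largest integer with $16^{2L}\le\ell$. Use the tree of cylinders, with one leaf in each cylinder of depth $L$ and with $x_0=(16,16,\dots)$. Let $\psi_Q$ be the indicator of the first child of $Q$.

The functions $f=\frac13\sum_Q\pm|Q|\psi_Q$ vanish at $x_0$, and there are at most $2^{\ell-1}\le k$ of them. They are $1$-Lipschitz: for two points at distance $16^{-j}$, only the depths $i\ge j$ contribute to the difference of the sums, each at most $2\cdot16^{-i}$. If an algorithm has accuracy $\gamma$, comparing its answers with both $\mu_\theta$ and $\mu_{\theta'}$ gives
$$
2\gamma\ge q\,\E\max_f|Z(f)|=\frac q3\,\E\sum_Q|Q|\,|Z(\psi_Q)|\ge\frac{cL^2}\alpha
$$
by Lemma~\ref{lem: tree}.
\end{proof}

\subsection{Asymptotic result}

The space $T$ has Minkowski dimension $d$ if $\log N(t)/\log(1/t)\to d$ as $t\to0$.

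\begin{theorem}[Both accuracies, asymptotically]\label{thm: asymptotic}
Let $T$ be a compact metric space of Minkowski dimension $d\ge1$. Let $\alpha\to\infty$, and let $k$ vary so that $\ell\le\alpha$ and $\log\ell/\log\alpha\to\beta\in[0,1]$. Then
$$
\frac{\log\gamma_k(T,\alpha)}{\log\alpha}\to
\begin{cases}
-1+\beta(1-1/d), & 1\le d\le2,\\
-(2-\beta)/d, & d\ge2,
\end{cases}
\qquad
\frac{\log\gamma_k^+(T,\alpha)}{\log\alpha}\to-\frac1d .
$$
\end{theorem}

\begin{proof}
Rescale so that $D=1$. For every $\eta\in(0,1)$ there is a constant $A$, depending on $T$ and $\eta$, such that
$$
A^{-1}t^{-d+\eta}\le N(t)\le A\,t^{-d-\eta}\quad\text{for }0<t<1.
$$
Substitute $t=\alpha^{-u}$ in \eqref{eq: Phi}. Letting $\alpha\to\infty$ and then $\eta\to0$, we obtain
$$
\frac{\log\Phi}{\log\alpha}\to\max_{u\ge0}\Big[\min\Big(1,\,du,\,\frac{\beta+du}2\Big)-u-1\Big].
$$
The function in brackets is piecewise linear with slopes $d-1$, $d/2-1$ and $-1$. Its corners are at $u=\beta/d$ and $u=(2-\beta)/d$. The maximum is at the first corner if $d\le2$, and at the second if $d\ge2$. Theorems~\ref{thm: signed} and~\ref{thm: packing} now give the first limit.

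For the second, note that $s(T,\alpha)\ge t/2$ whenever $N(t)\ge\alpha$. In the other direction, the points of a finite set whose spacings exceed $t$ are $t$-separated. So the $i$th largest spacing is at most $(A/i)^{1/(d+\eta)}$. Summing over $i\le\alpha$ and letting $\eta\to0$, we conclude that $s(T,\alpha)=\alpha^{-1/d+o(1)}$. Theorems~\ref{thm: synthetic} and~\ref{thm: positive lower} complete the proof.
\end{proof}

At $\beta=1$, both limits equal the Wasserstein exponent $-1/d$ of \cite{BSV}. For $d>1$ and every $\beta<1$, negative weights improve on it by a power of $\alpha$, while probability measures do not.

\begin{thebibliography}{99}

\bibitem{Abowd} J.~Abowd, R.~Ashmead, R.~Cumings-Menon, S.~Garfinkel, D.~Kifer, P.~Leclerc, W.~Sexton, A.~Simpson, C.~Task, P.~Zhuravlev, \emph{An uncertainty principle is a price of privacy-preserving microdata}, NeurIPS 2021; arXiv:2110.13239.

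\bibitem{BDL} K.~Bairaktari, M.~E.~Dahl, K.~G.~Larsen, \emph{The binary tree mechanism is optimal for differentially private continual counting}, arXiv:2607.00876.

\bibitem{BSV} M.~Boedihardjo, T.~Strohmer, R.~Vershynin, \emph{Private measures, random walks, and synthetic data}, arXiv:2204.09167.

\bibitem{BSV2} M.~Boedihardjo, T.~Strohmer, R.~Vershynin, \emph{Metric geometry of the privacy-utility tradeoff}, arXiv:2405.00329.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Christ} M.~Christ, \emph{A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral}, Colloq. Math. 60/61 (1990), 601--628.

\bibitem{CT} T.~Cover, J.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Daubechies} I.~Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{DHZ} R.~Ding, Y.~He, Y.~Zhu, \emph{Minimax optimal differentially private synthetic data for smooth queries}, arXiv:2602.01607.

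\bibitem{DR} C.~Dwork, A.~Roth, \emph{The algorithmic foundations of differential privacy}, Found. Trends Theor. Comput. Sci. 9 (2014), 211--407.

\bibitem{FMST} V.~Feldman, A.~McMillan, S.~Sivakumar, K.~Talwar, \emph{Instance-optimal private density estimation in the Wasserstein distance}, arXiv:2406.19566.

\bibitem{GKKMW} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, K.~Wu, \emph{On differentially private counting on trees}, ICALP 2023.

\bibitem{GRU} A.~Gupta, A.~Roth, J.~Ullman, \emph{Iterative constructions and private data release}, TCC 2012; arXiv:1107.3731.

\bibitem{HL} C.~Harrison, E.~Leeman, \emph{Tight lower bounds for differentially private continual counting}, arXiv:2609.17650.

\bibitem{He} Y.~He, \emph{Intrinsic-dimensional Wasserstein guarantees for private synthetic measures}, arXiv:2609.17624.

\bibitem{HVZ} Y.~He, R.~Vershynin, Y.~Zhu, \emph{Algorithmically effective differentially private synthetic data}, COLT 2023; arXiv:2302.05552.

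\bibitem{IS} Yu.~Ingster, I.~Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{RSSS} S.~Raskhodnikova, S.~Sivakumar, A.~Smith, M.~Swanberg, \emph{Differentially private sampling from distributions}, NeurIPS 2021; arXiv:2211.08193.

\bibitem{Tsybakov} A.~Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\bibitem{XWG} X.~Xiao, G.~Wang, J.~Gehrke, \emph{Differential privacy via wavelet transforms}, ICDE 2010.

\bibitem{ZAYA} R.~Zare Moayedi, A.~R.~Asadi, M.~H.~Yassaee, G.~Aminian, \emph{Geometry-adaptive mechanisms for private synthetic data}, arXiv:2609.33363.

\bibitem{ZXX} J.~Zhang, X.~Xiao, X.~Xie, \emph{PrivTree: a differentially private algorithm for hierarchical decompositions}, SIGMOD 2016.

\end{thebibliography}

\end{document}
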